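# Path Abstraction for Bounded Reachability: Tight Size Bounds and the Price of Soundness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction replaces all paths between an input and an output state of a part of a Markov reward model by one transition carrying their mean reward. This keeps expected rewards, but not the probability of reaching a goal within a reward bound. In this paper, we determine how many transitions must take the place of that one. We consider non-negative rewards and replacements that depend only on the reward distribution of the replaced paths. We ask for additive error $\epsilon\le 1/100$, for all reward bounds, in every model that crosses the abstracted parts at most $K\ge2$ times in expectation. In the worst case, $\Theta(\epsilon^{-1}\log K)$ transitions are necessary and sufficient. Counterexample generation calls for *sound* abstractions, which never overestimate. For these, the answer is $\Theta(\epsilon^{-1}\sqrt K)$ with parallel transitions, and $\Theta(\epsilon^{-1}(\log K+\sqrt K/\log(K/\epsilon)))$ if auxiliary states and cycles are allowed. None of the bounds depends on the number of states or on the size of the rewards. All three improve on the bound $O(K/\epsilon)$ given by known trimming techniques.

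## 1 Introduction

Many requirements on probabilistic systems involve a deadline or a budget. On a Markov reward model (MRM), they concern the *bounded reachability* probability $\mathbf P(\Diamond^{\le b}G)$ of reaching a set $G$ of goal states with accumulated reward at most $b$. If all rewards are $1$, this is the step-bounded reachability of PCTL.

*Path abstraction* simplifies a model by summarising the paths through a set of states. It is local: the summary does not depend on the rest of the model. It is also small, using one transition per pair of an input and an output state. We ask how small a local summary can be if it has to preserve bounded reachability up to an error $\epsilon$. The difficulty is that a run may use summaries many times, and their errors accumulate. The answer thus depends on the expected number $K$ of uses, which can be exponential in the number of states.

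*State of the art.* Ábrahám et al. [1] introduced path abstraction for unbounded reachability. Hartmanns and Modderman generalised it to arbitrary state sets [9], extended it to expected rewards [10,11], and verified it in Isabelle/HOL [11]. They name bounded reachability as the next property to treat [11]. Computing such probabilities exactly is hard when rewards are given in binary [8]. Distributional model checking [7] approximates whole reward distributions by few values, but measures errors in metrics that do not control the probability at a fixed bound.

The closest result that we know is due to Cohen, Shimony and Weiss [5]. Their trimming operator reduces a distribution to $1/\delta+1$ values with one-sided error $\delta$ at every bound, and these errors add up under convolution. Taking $\delta=\epsilon/K$ gives summaries with $O(K/\epsilon)$ transitions. They also show that errors can really accumulate linearly in their algorithm.

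*Our contributions.* For non-negative rewards, $\epsilon\le1/100$ and $K\ge2$, we determine the worst-case number of transitions in a local summary up to constant factors:

| | Parallel transitions only | Auxiliary states and cycles allowed |
|---|---|---|
| Two-sided error | $\Theta(\epsilon^{-1}\log K)$ | $\Theta(\epsilon^{-1}\log K)$ |
| Sound | $\Theta(\epsilon^{-1}\sqrt K)$ | $\Theta\big(\epsilon^{-1}(\log K+\sqrt K/\log(K/\epsilon))\big)$ |

So no fixed size works in all models, even approximately. With two-sided error, linear accumulation can be avoided at logarithmic cost, while reachability probabilities and expected rewards stay exact as in [11]. Requiring that the abstract model has no spurious counterexamples costs exponentially more in terms of $K$.

Our proofs borrow several ideas. Distributions that show different scales at different convolution powers go back to Doeblin [6]. Bounding the effect of a perturbation by the spread of a sum is standard in work on Kolmogorov's uniform limit theorems [3]. We count real-parameter models with Warren's theorem [15], and share short blocks in the manner of Lupanov [12]. The main new ingredient is a partition of a distribution in which every rounding error is matched by a comparably likely source of spread.

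*Outline.* Sec. 2 fixes notation and recalls two theorems. Sec. 3 defines abstraction schemes. Sec. 4 gives an example and states the size bounds, which we prove in Sec. 5.

## 2 Preliminaries

### 2.1 Markov Reward Models

**Definition 2.1.** An *MRM* consists of a finite set $S$ of states, an initial state $s_0$, and a finite set of transitions. Each transition $e$ has a source, a target, a probability $p_e>0$ and a real reward $r_e\ge0$. The probabilities leaving any state sum to at most $1$.

Unlike [11], we exclude negative rewards and admit parallel transitions. The latter can be removed by subdividing transitions, which doubles their number.

A path $x$ is a word of consecutive transitions. Its probability $\mathbf P(x)$ is the product of their probabilities, and its reward $R(x)$ is the sum of their rewards. Given $G\subseteq S-\{s_0\}$, a *goal path* starts in $s_0$ and ends at its first visit to $G$. For $b\in\mathbb R$, we let $\mathbf P(\Diamond^{\le b}G)$ be the total probability of the goal paths with reward at most $b$.

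### 2.2 Laws, Densities and Sign Patterns

A *law* is a probability measure $\mu$ on $[0,\infty]$. Its quantile function is $q_\mu(u)=\min\{x:\mu([0,x])\ge u\}$ for $u\in(0,1)$. If $U$ is uniform on $(0,1)$, then $q_\mu(U)$ has law $\mu$. The *Kolmogorov distance* is
$$\operatorname{dist}(X,Y)=\sup\nolimits_{b\in\mathbb R}|\Pr(X\le b)-\Pr(Y\le b)|.$$
It does not increase when the same independent variable is added to both arguments.

**Theorem 2.1 (Rogozin [13] and Ball [4]; see [14]).** *Let $X_1,\dots,X_k$ be independent real random variables with densities at most $c$, and let $\sum_ia_i^2=1$. Then $\sum_ia_iX_i$ has density at most $\sqrt2\,c$.*

**Theorem 2.2 (Warren [15]; see [2] for this form).** *Given $n$ real polynomials of degree at most $\Delta\ge1$ in $v\le n$ variables, their vector of signs in $\{-,0,+\}^n$ takes at most $(8\mathrm e\Delta n/v)^v$ values on $\mathbb R^v$.*

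## 3 A Distributional View on Path Abstraction

**Definition 3.1.** A *setting* is an MRM with a goal set $G$ and a family of pairwise disjoint *abstraction sets* in $S-G$. A *crossing* of a goal path $x$ is a maximal non-empty factor whose transitions all start in the same abstraction set. Let $\kappa(x)$ count the crossings of $x$. The *crossing number* of the setting is $\sum_x\mathbf P(x)\kappa(x)$, summed over all goal paths.

Let $A$ be an abstraction set. Let $s\in A$ be an input state, i.e. $s=s_0$ or $s$ has a transition from outside $A$, and let $t\notin A$. We write $L_{st}$ for the language of paths from $s$ to $t$ whose transitions all start in $A$, and $\pi_{st}$ for its total probability. If $\pi_{st}>0$, the *crossing law* $\mu_{st}$ is the law of $R(x)$ when $x\in L_{st}$ is drawn with probability $\mathbf P(x)/\pi_{st}$. Its mean is finite [11, Convergence Lemma II].

**Definition 3.2.** A *gadget* is an MRM with an *entry*, which is its initial state, and a different *exit* state without outgoing transitions. Its *size* is its number of transitions. Its *law* is that of the reward collected until the exit, taken to be $\infty$ if the exit is not reached. It is *flat* if all transitions lead from the entry to the exit.

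Deleting everything that lies on no path from the entry to the exit does not change the law. We assume throughout that this has been done.

**Definition 3.3.** A *scheme* $\alpha$ assigns a gadget $\alpha(\mu)$ to every crossing law $\mu$. Its size is the supremum of their sizes, and it is flat if they all are.

To apply $\alpha$ to a setting, remove all transitions that start in abstraction sets. For each pair $(s,t)$ with $\pi_{st}>0$, insert a fresh copy of $\alpha(\mu_{st})$ with exit $t$, entered from $s$ with probability $\pi_{st}$ and reward $0$. We write $\mathbf P'$ for probabilities in the result.

The path abstraction of [11] corresponds to the flat scheme of size $1$ that uses the mean of $\mu$ as its reward.

**Definition 3.4.** A scheme is *$(\epsilon,K)$-accurate* if
$$|\mathbf P'(\Diamond^{\le b}G)-\mathbf P(\Diamond^{\le b}G)|\le\epsilon$$
for all $b$ and all settings with crossing number at most $K$. It is *sound* if $\mathbf P'(\Diamond^{\le b}G)\le\mathbf P(\Diamond^{\le b}G)$ for all $b$ and all settings.

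The *skeleton* $y$ of a goal path arises by replacing each crossing by the pair $(s,t)$ of its ends. Let $\kappa(y)$ be the number of these pairs, and $R(y)$ the total reward of the remaining transitions. Let $\mathbf P(y)$ be the product of the probabilities of the remaining transitions and of the $\pi_{st}$ of the pairs.

**Theorem 3.1.** *We have $\sum_y\mathbf P(y)\le1$, the crossing number equals $\sum_y\mathbf P(y)\kappa(y)$, and*
$$\mathbf P(\Diamond^{\le b}G)=\sum\nolimits_y\mathbf P(y)\Pr\big(R(y)+X_1+\dots+X_{\kappa(y)}\le b\big),\tag{1}$$
*where the $X_i$ are independent and have the crossing laws of the pairs in $y$. The same formula gives $\mathbf P'(\Diamond^{\le b}G)$ if the $X_i$ have the laws of the corresponding gadgets.*

*Proof.* Each goal path with skeleton $y$ arises exactly once by substituting a word of $L_{st}$ for each pair $(s,t)$ in $y$. Probabilities multiply and rewards add under this substitution, so grouping the goal paths by skeleton gives the claims on the original model. In the abstracted model, we substitute paths through the gadgets instead. ∎

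## 4 Path Abstraction and Bounded Reachability

### 4.1 Motivating Example

In the running example of [11], the state $(2,2)$ is reached with reward $7$ with probability $\frac14$, and all other paths to it have reward at least $11$. The abstraction performed there merges crossings with rewards $1,5,9,\dots$ into one transition with reward $\frac73$. This creates a path to $(2,2)$ with probability $\frac13$ and reward $\frac{25}3$. That path is a counterexample to $\mathbf P(\Diamond^{\le9}(2,2))\le0.3$, although the property holds in the original model.

To see what a repair may cost, consider a crossing law spread evenly over $[0,1]$, and cut $[0,1]$ into $N$ equal pieces. Rounding rewards up to the ends of the pieces is sound. Over $K$ crossings, it shifts the total reward by about $K/N$, against a standard deviation of order $\sqrt K$. This suggests $N\approx\sqrt K/\epsilon$.

Rounding to the mean of each piece lets the errors cancel. A different obstacle then remains: a long delay that is negligible in one crossing can dominate the sum of many.

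### 4.2 The Size Bounds

**Convention 4.1.** From now on, $0<\epsilon\le1/100$ and $K\ge2$ is an integer. All implied constants are absolute.

**Theorem 4.1 (Two-sided error).** *Every $(\epsilon,K)$-accurate scheme has size at least $\lfloor\ln K/(10\epsilon)\rfloor$. This holds even if accuracy is only required in settings with one abstraction set and all rewards equal to $1$. Conversely, there is a flat $(\epsilon,K)$-accurate scheme of size $O(\epsilon^{-1}\log K)$ that preserves unbounded reachability probabilities and expected rewards exactly.*

**Theorem 4.2 (Sound flat schemes).** *The least size of a sound, flat, $(\epsilon,K)$-accurate scheme is $\Theta(\epsilon^{-1}\sqrt K)$.*

**Theorem 4.3 (Sound schemes).** *The least size of a sound $(\epsilon,K)$-accurate scheme is*
$$\Theta\left(\frac{\log K}{\epsilon}+\frac{\sqrt K}{\epsilon\log(K/\epsilon)}\right).$$
*The upper bound is attained by acyclic gadgets whose paths have at most two transitions.*

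## 5 Proving the Size Bounds

We prove the lower bounds in Sects. 5.1 and 5.2. Sec. 5.3 constructs the schemes, and Sec. 5.4 proves the estimate on which their accuracy rests.

### 5.1 The Lower Bound for Two-Sided Error

We build a chain with many well-separated time scales, each of which becomes visible at some crossing number. A transition of a gadget can account for only one of them.

*Proof of Thm. 4.1, lower bound.* Let $n=\lfloor\ln K/(10\epsilon)\rfloor$ and $\rho=\mathrm e^{5\epsilon}$. Fix an integer $d>(3K+2n)/(0.4\epsilon)$. Set
$$\tau_0=1,\qquad\tau_j=\frac1{1+\rho^{2j-2}}\quad(1\le j\le n),\qquad\tau_{n+1}=0.$$
For real $k\in[1,K]$, the MRM $\mathcal M_k$ has initial state $a$, goal state $g$, and the following transitions, all with reward $1$:

- from $a$ to $f_j$ with probability $\tau_j-\tau_{j+1}$, for $0\le j\le n$;
- from $f_j$ to $t$ with probability $d^{-6j}$, and otherwise back to $f_j$;
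- from $t$ to $g$ with probability $1/k$, and otherwise to $a$.

The abstraction set is $\{a,f_0,\dots,f_n\}$. The crossing number is $k$, and the only crossing law $\mu_{at}$ does not depend on $k$. Suppose that an $(\epsilon,K)$-accurate scheme assigns to it a gadget $H$ of size $N<n$.

Fix $i\in\{1,\dots,n\}$, and take $k=\rho^{2i-1}\le K$ and $W_i=(d^{6i-1},d^{6i+1}]$.

*The original model.* Let $I$ be the largest $j$ such that the run visits $f_j$. Conditioning on the first crossing gives $\Pr(I\ge j)=\tau_j+(1-\tau_j)(1-1/k)\Pr(I\ge j)$. Hence $\Pr(I\ge j)=k/(k+\rho^{2j-2})$ for $1\le j\le n$, and
$$\Pr(I=i)\ge\frac{\rho-1}{\rho+1}=\tanh(2.5\epsilon)\ge2.4\epsilon.$$
The first stay in $f_i$, if there is one, lasts at most $d^{6i-1}$ steps with probability at most $1/d$. The expected number of steps taken from $a,t,f_0,\dots,f_i$ is at most $k(2+d^{6i})\le2Kd^{6i}$. This number thus exceeds $d^{6i+1}$ with probability at most $2K/d$. So the total reward lies in $W_i$ with probability at least $2.4\epsilon-3K/d$.

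By accuracy at both ends of $W_i$, the abstracted model reaches $g$ with reward in $W_i$ with probability at least
$$0.4\epsilon-3K/d>2n/d.\tag2$$

*The abstracted model.* Let $n_e$ count the uses of a transition $e$ of $H$ in a run, and $n_t$ the visits to $t$. By the Markov property, $n_e$ conditioned on $n_e\ge1$ is geometric on $\{1,2,\dots\}$. Its mean $h_e(k)$ is finite, as the exit is reachable from the target of $e$.

The crossing in which $e$ is first used contributes $h_e(1)$ to this mean. At most $k-1$ further crossings are expected, and each contributes at most $h_e(1)$ in expectation. Thus
$$h_e(1)\le h_e(k)\le K\,h_e(1)\le d\,h_e(1).\tag3$$

Call a run *typical* if $n_t\le dK$ and, for every $e$, either $n_e=0$ or $h_e(k)/d\le n_e\le d\,h_e(k)$. A geometric variable with mean $h$ takes each value with probability at most $1/h$. With Markov's inequality, this shows that a run is atypical with probability at most $(2N+1)/d<2n/d$. By (2), some typical run reaches $g$ with reward
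$$n_t+\sum\nolimits_er_en_e\in W_i.$$

This sum has $N+1\le d$ terms, so one of them exceeds $d^{6i-2}$. It is not $n_t$, as $n_t\le d^2$. Hence $r_en_e\in(d^{6i-2},d^{6i+1}]$ for some $e$. Typicality and (3) give
$$r_e\,h_e(1)\in(d^{6i-4},d^{6i+2}].$$
The number $r_eh_e(1)$ depends only on $H$ and $e$, and these intervals are disjoint for $i=1,\dots,n$. So $H$ has at least $n$ transitions, a contradiction. ∎

### 5.2 The Lower Bounds for Sound Schemes

Let $n=\lfloor\sqrt K/(1000\epsilon)\rfloor$. If $K<400$, or if $n$ is below an absolute constant, the lower bounds of Thms. 4.2 and 4.3 follow from Sec. 5.1. We therefore assume that $K\ge400$ and that $n$ is large.

For a word $z=z_0\dots z_{n-1}\in\{0,1\}^n$, let $\mu_z$ be the uniform law on the points $x_j=2j+z_j$. It is the crossing law of a *stage*: one state with $n$ parallel transitions to a next state.

Fix a sound $(\epsilon,K)$-accurate scheme $\alpha$, and let $\nu_z$ be the law of $\alpha(\mu_z)$. Soundness on a single stage gives
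$$\nu_z([0,b])\le\mu_z([0,b])\quad\text{for all }b\in\mathbb R.\tag4$$
In particular, $\nu_z([0,x_j))\le j/n$. We say that the index $j$ is *missed* if
$$\nu_z([0,x_j+\tfrac12])<(j+\tfrac12)/n.$$

*Proof of Thms. 4.2 and 4.3, lower bounds.* By Thm. 5.1 below, fewer than $n/10$ indices are missed. For every other $j$, the law $\nu_z$ has positive mass in $[x_j,x_j+\frac12]$. These intervals are disjoint, so a flat gadget needs more than $0.9n$ transitions. This gives the lower bound of Thm. 4.2.

For arbitrary gadgets, Thm. 5.2 gives size $\Omega(n/\log n)$. Together with Sec. 5.1, this gives the lower bound of Thm. 4.3. ∎

**Theorem 5.1 (Drift Lemma).** *For every $z$, fewer than $n/10$ indices are missed.*

*Proof.* Suppose otherwise. Put $K$ stages in series, each being its own abstraction set, followed by the goal state. With independent uniform $U_i$, the total rewards before and after abstraction are distributed as
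$$X=\sum_{i=1}^Kq_{\mu_z}(U_i)\qquad\text{and}\qquad Y=\sum_{i=1}^Kq_{\nu_z}(U_i).$$
By (4), $q_{\nu_z}\ge q_{\mu_z}$. If $j$ is missed, the two functions differ by at least $\frac12$ on the interval $((j+\frac12)/n,(j+1)/n)$. So $Y\ge X+B/2$ for a binomial variable $B$ with mean at least $K/20$.

Let $w=n\sqrt K$. As $\mu_z$ is supported in $[0,2n]$, the variance of $X$ is at most $w^2$. Chebyshev's inequality gives
$$\Pr(|X-\mathbb EX|>2w)\le\tfrac14,\qquad\Pr(B<K/40)\le80/K\le\tfrac15.$$
With probability at least $\frac12$, neither event occurs. The interval $[X,Y)$ then covers length at least $\min\{K/80,w\}$ of the window $[\mathbb EX-2w,\mathbb EX+3w]$. Averaging over this window yields a bound $b$ with
$$\Pr(X\le b)-\Pr(Y\le b)=\Pr(X\le b<Y)\ge\min\Big\{\frac{\sqrt K}{800n},\frac1{10}\Big\}>\epsilon.$$
This contradicts accuracy. ∎

**Theorem 5.2 (Counting Lemma).** *The size $N$ of $\alpha$ is $\Omega(n/\log n)$.*

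*Proof.* We may assume $N\le n/2$. We recover most letters of $z$ from the signs of polynomials in the parameters of $\alpha(\mu_z)$.

*Decoding.* Put $\xi(x)=\mathrm e^{-x/n}$, with $\xi(\infty)=0$. For $0\le j<n$, the numbers $\xi(2j+\frac12)$ and $\xi(2j+1)$ differ by at least $\mathrm e^{-2}/(2n)\ge1/(15n)$. Let $\theta_j$ be their midpoint, let $D=1125n^3$, and define
$$F_j(u)=\Pr\big(\mathrm{Bin}(D,u)\ge\theta_jD\big).$$
This is a polynomial of degree at most $D$ that maps $[0,1]$ to $[0,1]$, with $F_j(0)=0$. By Chebyshev's inequality, $F_j(\xi(x))\ge1-\frac1{5n}$ for $x\le2j+\frac12$, and $F_j(\xi(x))\le\frac1{5n}$ for $x\ge2j+1$.

For $Y$ with law $\nu_z$, set
$$\varphi_j=\mathbb E\,F_j(\xi(Y))-(j+\tfrac14)/n.$$
If $z_j=1$, the expectation is at most $(j+0.2)/n$ by (4), so $\varphi_j<0$. If $z_j=0$ and $j$ is not missed, it is at least $(j+0.3)/n$, so $\varphi_j>0$.

By Thm. 5.1, the signs of the $\varphi_j$ thus determine a word within Hamming distance $n/10$ of $z$. A Hamming ball of that radius contains at most $2^{n/2}$ words. So at least $2^{n/2}$ sign vectors occur as $z$ varies.

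*Counting.* A gadget of size at most $N$ has at most $N+1$ states, so there are $n^{O(N)}$ possible underlying graphs. Fix one. We treat the $p_e$ and $\xi_e=\xi(r_e)$ as its at most $2N$ variables.

For $1\le l\le D$, let $Q_l(s,t)$ be the sum of $p_e\xi_e^l$ over the transitions from $s$ to $t$. For the parameters of a gadget, the matrix $Q_l$ has spectral radius below $1$, since every state can reach the exit. Hence $\det(\mathrm{Id}-Q_l)>0$, and
$$\mathbb E\,\xi(Y)^l=(\mathrm{Id}-Q_l)^{-1}(\text{entry},\text{exit}).$$
By Cramer's rule, $\varphi_j\prod_{l=1}^D\det(\mathrm{Id}-Q_l)$ is a polynomial of degree $n^{O(1)}$ in the variables. It has the sign of $\varphi_j$.

By Thm. 2.2, each graph yields $n^{O(N)}$ sign vectors. Therefore $2^{n/2}\le n^{O(N)}$. ∎

### 5.3 The Abstraction Schemes

Fix
$$m=\lceil240/\epsilon\rceil,\qquad L=\lceil\log_2K\rceil,\qquad\beta_\ell=2^{\ell/4}/\sqrt K\quad(0\le\ell<L).$$
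Let $\mu$ be a crossing law with quantile function $q$. The *range* of an open interval $c\subseteq(0,1)$ is $I_c=[\inf_cq,\sup_cq]$, and its *width* is the length of $I_c$. Disjoint intervals have ranges that are ordered in the same way and share at most an endpoint. Only an interval ending at $1$ can have infinite width.

**Definition 5.1 (Cells).** Cut $(0,1)$ into $2m$ *active* intervals of equal length. For $\ell=0,\dots,L-1$, do the following, breaking ties arbitrarily.

1. Declare the $m$ active intervals of least width to be the *cells of level $\ell$*. Let $w_\ell$ be the largest of their widths.
2. Cut each of the other $m$ active intervals into two halves of equal length. These halves are the new active intervals.

The $2m$ intervals active at the end are the cells of level $L$.

There are $m(L+2)$ cells, and all $w_\ell$ are finite. Let $C$ be the cell containing a uniform variable $U$, and let $\lambda$ be its level. Then
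$$\Pr(\lambda=\ell)=2^{-\ell-1}\quad(\ell<L),\qquad\Pr(\lambda=L)=2^{-L}\le1/K.\tag5$$
Given $\lambda$, the cell $C$ is uniform over at least $m$ cells. Let $y_c$ be the mean of $q$ over $c$, which is finite, and put $Y=y_C$.

**Definition 5.2.** A *rounding* of $\mu$ is a random variable $Z$, given as a function of $U$, such that $Z\in I_C$ and
$$|\mathbb E[Z\mid C=c]-y_c|\le\beta_\ell w_\ell\quad\text{for every cell }c\text{ of level }\ell<L.$$

In particular, $q(U)$ is a rounding. Thm. 5.3 below shows that a sum of $k$ independent roundings is within Kolmogorov distance $(102+18k/K)/m$ of the corresponding sum of cell means.

*Proof of Thm. 4.1, upper bound.* Use one transition for each cell $c$, with the length of $c$ as its probability and $y_c$ as its reward. This gadget has the law of $Y$. By Thms. 3.1 and 5.3, the error is at most
$$\sum\nolimits_y\mathbf P(y)\,\frac{102+18\kappa(y)/K}{m}\le\frac{120}m\le\frac\epsilon2.\tag6$$
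The gadget reaches its exit with probability $1$ and has the same mean as $\mu$. Each skeleton therefore keeps its probability and its mean reward, so unbounded reachability probabilities and expected rewards are preserved. ∎

*Proof of Thm. 4.2, upper bound.* We construct a rounding $Z\ge q(U)$ with few values. On a cell $c$ of level $L$, let $Z=\sup_cq$, which may be $\infty$.

Now let $c$ have level $\ell<L$. Put $J=J_\ell=\lceil2/\beta_\ell\rceil$ and $\eta_\ell=w_\ell/J$. If $w_\ell=0$, then $q$ is constant on $c$, and we let $Z$ be this constant. Otherwise, cut $c$ into $J$ pieces of equal length. Let $v_0=\inf_cq$, and let $v_h$ be the supremum of $q$ on the $h$-th piece. On that piece, set
$$Z=\min\{v_0+\eta_\ell k_h,\ v_J\},\qquad\text{where }k_h=\lceil(v_h-v_0)/\eta_\ell\rceil.\tag7$$
Then $Z\in I_c$ and $Z\ge q(U)$. Moreover,
$$\mathbb E[Z-q(U)\mid C=c]\le\eta_\ell+\frac1J\sum_{h=1}^J(v_h-v_{h-1})\le\frac{2w_\ell}J\le\beta_\ell w_\ell,$$
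so $Z$ is a rounding.

Use one transition for each finite value of $Z$, with the probability of that value. Since $\beta_\ell<1$, we have $J_\ell\le3\cdot2^{-\ell/4}\sqrt K$. The size is thus at most $2m+m\sum_\ell J_\ell=O(m\sqrt K)$.

The scheme is sound by (1), because $Z\ge q(U)$. The estimate (6) applies to $Z$ as well as to $q(U)$. By the triangle inequality through the cell means, the error is at most $240/m\le\epsilon$. ∎

*Proof of Thm. 4.3, upper bound.* We realise the law of the same $Z$ by a smaller gadget, which by (1) keeps soundness and accuracy. Put $n=m\sqrt K$ and $T=\lceil\frac12\log_2n\rceil$.

For each cell, one direct transition carries the mass on which $Z=\sup_cq$. The remaining pieces of the cell, if any, are equally likely. By (7), they have values $v_0+\eta_\ell k_h$ with integers $0\le k_1\le k_2\le\dots\le J_\ell$.

Group these pieces into *blocks* according to $\lfloor(h+k_h)/T\rfloor$. There are at most $2J_\ell/T+1$ blocks per cell. The *shape* of a block with first index $h_0$ is the sequence of its differences $k_h-k_{h_0}$. Since $h+k_h$ is strictly increasing, the shape is determined by the set of numbers $h+k_h-h_0-k_{h_0}$, a subset of $\{0,\dots,T-1\}$. So there are at most $2^T$ shapes, each with at most $T$ terms.

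For each level $\ell$ and each shape occurring there, create one auxiliary state. Give it one transition to the exit per term of the shape, all equally likely, with $\eta_\ell$ times that term as reward. For each block, add one transition from the entry to the state of its level and shape. This transition has the total probability of the block and reward $v_0+\eta_\ell k_{h_0}$.

The resulting gadget has the law of $Z$, and its size is
$$O\Big(mL+\frac mT\sum\nolimits_\ell J_\ell+LT2^T\Big)=O\Big(mL+\frac n{\log n}+\sqrt n\log^2n\Big).$$
The last term is $O(n/\log n)$. As $\log n=\Theta(\log(K/\epsilon))$, this is the claimed bound. ∎

### 5.4 Bounding the Accumulated Error

**Theorem 5.3 (Rounding Lemma).** *Let $\mu_1,\dots,\mu_k$ be crossing laws, not necessarily equal. Let $Z_i$ be a rounding of $\mu_i$ and $Y_i$ the corresponding cell mean, defined from independent uniform variables $U_i$. Then*
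$$\operatorname{dist}\Big(\sum\nolimits_iZ_i,\ \sum\nolimits_iY_i\Big)\le\frac{102+18k/K}{m}.$$

*Proof.* Write $C_i$, $\lambda_i$ and $w_{i,\ell}$ for the objects belonging to $\mu_i$. Define the *error width* $\delta_i$ and the *spread* $\gamma_i$ by
$$\delta_i=\begin{cases}w_{i,\lambda_i}&\text{if }\lambda_i<L,\\0&\text{if }\lambda_i=L,\end{cases}\qquad\gamma_i=\begin{cases}w_{i,\lambda_i-1}&\text{if }\lambda_i>0,\\0&\text{if }\lambda_i=0.\end{cases}$$
With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, put
$$\sigma^2=\sum_i\gamma_i^2,\qquad\Xi=\sum_i\min\Big\{1,\frac{\delta_i^2}{\sigma^2}\Big\},\qquad\Gamma=\sum_{i:\lambda_i<L}\beta_{\lambda_i}^2,\qquad\Lambda=|\{i:\lambda_i=L\}|.$$
Let $\bar Y=\sum_iY_i$. In Steps 1 to 3 we condition on all the levels. This fixes $\sigma,\Xi,\Gamma,\Lambda$ and keeps different indices independent.

*Step 1: if $\sigma>0$, then $\bar Y$ lies in any given interval of length $\sigma$ with probability at most $17/m$.*

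Suppose $\gamma_i>0$. Each cell of level $\lambda_i$ is one half of an interval that was cut in round $\lambda_i-1$, and these parent intervals have width at least $\gamma_i$. A half-open interval of length $\gamma_i$ meets the ranges of at most two parents: if it met three, it would contain the middle one. Two parents contain at most four cells of level $\lambda_i$. So such an interval contains $Y_i$ with probability at most $4/m$.

We now smooth the variables, as in [14]. Let the $N_i$ be independent and uniform on $[-\gamma_i/2,\gamma_i/2]$, and let $\bar N$ be their sum. For $\gamma_i>0$, the variable $(Y_i+N_i)/\gamma_i$ has density at most $4/m$. Apply Thm. 2.1 with $a_i=\gamma_i/\sigma$, and then add the independent terms with $\gamma_i=0$. This shows that $\bar Y+\bar N$ has density at most $4\sqrt2/(m\sigma)$.

The variance of $\bar N$ is $\sigma^2/12$, so $\Pr(|\bar N|\le\sigma/2)\ge\frac23$. For an interval $W$ of length $\sigma$, we obtain
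$$\tfrac23\Pr(\bar Y\in W)\le2\sigma\cdot\frac{4\sqrt2}{m\sigma}.$$
The claim follows from $12\sqrt2<17$.

*Step 2: large errors.* Let $B$ be the set of indices $i$ with $\lambda_i=L$ or $\delta_i>\sigma$. For any $b$, the events $Z_i\le b$ and $Y_i\le b$ can differ only if $\min I_{C_i}\le b<\max I_{C_i}$. At most one cell has this property, so $\operatorname{dist}(Z_i,Y_i)\le1/m$. Replacing $Z_i$ by $Y_i$ for all $i\in B$, one at a time, therefore costs at most $|B|/m$.

*Step 3: small errors.* It remains to compare $\bar Y+D$ with $\bar Y$, where $D=\sum_{i\notin B}(Z_i-Y_i)$. Put $V=\sum_{i\notin B}\delta_i^2/\sigma^2$. If $\sigma=0$, then $D=0$, so assume $\sigma>0$.

Condition further on all the cells, which fixes $\bar Y$. Each $Z_i$ with $i\notin B$ then ranges over an interval of length at most $\delta_i$. So the conditional variance of $D$ is at most $\sigma^2V/4$. By Def. 5.2 and the Cauchy–Schwarz inequality, the absolute value of its conditional mean is at most
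$$\sum\nolimits_{i\notin B}\beta_{\lambda_i}\delta_i\le\sigma\sqrt{\Gamma V}\le a\sigma,\qquad\text{where }a=(\Gamma+V)/2.$$
Whatever the cells are, Chebyshev's inequality thus bounds the conditional probability of $|D|\ge(a+j)\sigma$ by $V/(4j^2)$, for every $j\ge1$.

Split the event $\bar Y\le b<\bar Y+D$ according to whether $(b-\bar Y)/\sigma$ lies in $[0,a+1)$ or in $[a+j,a+j+1)$ for some integer $j\ge1$. By Step 1, its probability is at most
$$\frac{17}m\Big(a+2+\sum_{j\ge1}\frac V{4j^2}\Big)\le\frac{17}m\Big(2+V+\frac\Gamma2\Big).$$
The same bound holds for the event $\bar Y+D\le b<\bar Y$. The two distribution functions differ at $b$ by the difference of these two probabilities, so the bound holds for $\operatorname{dist}(\bar Y+D,\bar Y)$ too.

We have $|B|+V=\Lambda+\Xi$. Steps 2 and 3 therefore bound the distance, conditional on the levels, by
$$\frac1m\Big(34+17\,\Xi+\Lambda+\frac{17}2\Gamma\Big).\tag8$$

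*Step 4: averaging over the levels.* The unconditional distance is at most the expectation of (8). By (5),
$$\mathbb E\Lambda\le\frac kK,\qquad\mathbb E\Gamma\le\frac kK\sum_{\ell\ge0}2^{-\ell-1}2^{\ell/2}\le\frac{2k}K.$$

To bound $\mathbb E\Xi$, note that (5) gives $\Pr(\lambda_i=\ell)\le2\Pr(\lambda_i=\ell+1)$ for $\ell<L$. Hence $\mathbb Ef(\delta_i)\le2\,\mathbb Ef(\gamma_i)$ for every non-negative $f$ with $f(0)=0$. The variable $\sigma_i^2=\sum_{j\ne i}\gamma_j^2$ is independent of $\lambda_i$ and at most $\sigma^2$. Applying the previous inequality for each fixed value of $\sigma_i$ gives
$$\mathbb E\min\Big\{1,\frac{\delta_i^2}{\sigma^2}\Big\}\le\mathbb E\min\Big\{1,\frac{\delta_i^2}{\sigma_i^2}\Big\}\le2\,\mathbb E\min\Big\{1,\frac{\gamma_i^2}{\sigma_i^2}\Big\}\le4\,\mathbb E\frac{\gamma_i^2}{\sigma^2}.$$
The last step uses $\sigma^2=\gamma_i^2+\sigma_i^2$. Summing over $i$ yields $\mathbb E\Xi\le4$. So the expectation of (8) is at most $(102+18k/K)/m$. ∎

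## 6 Conclusion

We have determined how large a local path abstraction must be to approximate bounded reachability under non-negative rewards. One transition per input–output pair suffices for expected rewards. For bounded reachability, the size grows with the crossing number $K$. At fixed accuracy $\epsilon\le1/100$, it is of order $\log K$ with two-sided error. If spurious counterexamples are excluded, it is of order $\sqrt K$ with parallel transitions and $\sqrt K/\log K$ with auxiliary states. Cycles give no further asymptotic saving.

Our results concern size only. We claim no bound on the time needed to find the cells. Nor do we claim the monotonic absorption of [11] for our schemes: for consecutive abstractions, the error bounds have to be added. Two questions remain open: whether gadgets with negative rewards can be smaller, and how the bounds change with several simultaneous reward bounds.
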